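# What Is a Threshold Worth? The VC Dimension of Conjunctions of Rays up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier built from rays selects a few attributes and fits a threshold to each of them. We ask how much capacity the thresholds add to the selection of attributes. For one ray in $n$ dimensions the answer is known to be $\frac12\log\log n+O(1)$, half of what is needed to name the threshold. We show that a conjunction suffers this loss only once. For every fixed $r$, conjunctions of $r$ rays have VC dimension $r\log n+(r-\frac12)\log\log n+O(1)$, and we give an estimate which is uniform in $r$. The same argument locates the sample size at which pure noise ceases to be separable. Applied to Boolean attributes, it disproves the conjecture of Frein, Lévêque and Sebő on generating all subsets of a set, in its version for unions which need not be disjoint.

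## 1 Background

In gene expression studies, short rules are selected from many attributes on the basis of few examples. Some labelings can then be fitted by any sufficiently large collection of attributes, whether or not the attributes are informative. To judge a rule, one has to know the sample size up to which this happens.

Kestler, Lindner and Müller [1] use the set covering machine [2] to learn conjunctions of *rays*, that is, of threshold functions of a single attribute. Let $V(n,r)$ be the VC dimension of conjunctions of at most $r$ rays over $\mathbb R^n$, and put $L=\log(n/r)$, where $\log$ is to base 2. They state the bounds
$$rL\le V(n,r)\le 2rL+6r .$$
They also prove a compression bound which pays separately for the attributes and for the examples that supply the thresholds. On a sample of size about $rL$, naming $r$ such examples costs about $\log L$ bits each. Their lower bound gives no credit for these bits. Up to rounding it already holds for Boolean variables, by dividing the sample into $r$ blocks and assigning one variable to each block [3].

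For one ray, Gey [4] showed that $V(n,1)$ is the largest $m$ with $\binom m{\lfloor m/2\rfloor}\le n$. Hence $V(n,1)=\log n+\frac12\log\log n+O(1)$, and the threshold is worth only half of its description. Leboeuf, LeBlanc and Marchand [5] obtained the analogous formula for decision stumps, together with bounds for decision trees. Using Gey's construction in each block gives $V(n,r)\ge rL+\frac r2\log L-O(r)$, the best lower bound known to us. It is natural to ask whether every threshold of a conjunction loses half of its value in this way.

For Boolean variables, Frein, Lévêque and Sebő [6] conjectured that the block construction is exactly optimal. In their language, one seeks the smallest family such that every subset of an $m$-set is a union of at most $r$ members. The conjecture is made both for disjoint and for arbitrary unions, and the case $r=2$ of the latter is due to Erdős. For disjoint unions, Ellis and Sudakov [7] proved it when $m$ is a sufficiently large multiple of $r$.

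We show that blocks are not optimal in either setting. For rays the coefficient of $\log L$ is $r-\frac12$ rather than $\frac r2$. The upper bound is a routine count, and our contribution is a construction that attains it. For arbitrary unions and suitably growing $r$, the smallest family is smaller than conjectured by a factor of $e+o(1)$.

Two ingredients are adapted from elsewhere. Random designs of density about $(\ln 2)/r$, and second moment arguments which restrict how much each subfamily covers, are used in group testing [8, 9]. The recursive repair of an incomplete random cover comes from the work of Cooper, Ellis and Kahng [10] and of Krivelevich, Sudakov and Vu [11] on covering codes.

## 2 Conjunctions of Rays as Unions of Initial Segments

The ray $h_j^t$ accepts $\mathbf x\in\mathbb R^n$ if $(\mathbf x)_j\ge t$ and rejects it otherwise. We identify a sample $\mathbf x_1,\dots,\mathbf x_m$ with $[m]=\{1,\dots,m\}$. Sorting by an attribute, with ties broken arbitrarily, gives a linear order on $[m]$, and every ray on that attribute rejects an initial segment. Conversely, any $n$ orders arise from a sample, by using ranks as coordinates.

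For given $r$, a list of orders *generates* $N\subseteq[m]$ if $N$ is a union of at most $r$ initial segments of these orders. Empty segments are allowed. Let $\nu(m,r)$ be the least number of orders which generate all subsets of $[m]$. Then
$$V(n,r)\ge m\quad\Longleftrightarrow\quad\nu(m,r)\le n .$$

Every set is an initial segment of some order, and an order on a subset can be extended by appending the missing elements. Splitting the ground set therefore gives
$$\nu(m,r)\le r2^{\lceil m/r\rceil},\qquad \nu(m_1+m_2,r_1+r_2)\le\nu(m_1,r_1)+\nu(m_2,r_2).\tag{1}$$
In particular $V(n,r)\ge r\lfloor L\rfloor$. Implied constants are absolute unless $r$ is said to be fixed.

### 2.1 VC Dimension

**Theorem 1.** *Let $1\le r\le n/4$ and $L=\log(n/r)$. Then*
$$V(n,r)=rL+\left(r-\tfrac12\right)\log L+O\bigl(r+\min\{r\log r,\ \log L\}\bigr).$$
*In particular, for every fixed $r$,*
$$V(n,r)=r\log n+\left(r-\tfrac12\right)\log\log n+O(1).$$

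We prove the upper bound here and the lower bound in Section 2.3.

**Lemma 1.** *A list of $n\ge r$ orders generates at most $\binom nr\binom{q+r-1}{r-1}$ sets of size $q$.*

*Proof.* Segments of the same order are nested. So a generated set has the form $B_1\cup\dots\cup B_r$, where the $B_i$ are segments of $r$ distinct members of the list, taken in the order of the list. Let $q_i=|B_i\setminus(B_1\cup\dots\cup B_{i-1})|$. Then $B_i$ adds the first $q_i$ elements of its order which are not yet covered. Thus the set is determined by the $r$ orders and by $r$ nonnegative integers with sum $q$. □

*Proof of the upper bound in Theorem 1.* Let $m=V(n,r)\ge r$. We apply Lemma 1 with $q=\lfloor m/2\rfloor$. Since $\binom mq\ge2^m/(2\sqrt m)$ and $(r-1)!\ge(r/e)^{r-1}$,
$$2^m\le2\sqrt m\,(en/r)^r(2em/r)^{r-1}.$$
With $y=m/r$ this gives $m\le rL+(r-\frac12)\log y+O(r)$. Hence $y\le L+\log y+O(1)$, so $y=O(L)$, and therefore $m\le rL+(r-\frac12)\log L+O(r)$. □

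### 2.2 Random Attributes

To attain this count we let all rays act on the same examples. Raising one threshold can then be compensated by lowering another, and only the sum of the thresholds is constrained by the size of the rejected set.

Call $N\subseteq[m]$ *balanced* if $\bigl||N|-m/2\bigr|\le m^{2/3}$. Throughout, $m_0$ is a sufficiently large absolute constant.

We use the following form of Suen's inequality [12, Theorem 3]. Let $(E_J)$ be finitely many events indexed by the vertices of a graph, such that any two disjoint subfamilies with no edge between them are independent. Put
$$\mu=\sum_J\Pr(E_J),\qquad \Delta=\sum_{\{J,J'\}:\,J\sim J'}\Pr(E_J\cap E_{J'}),\qquad \delta=\max_J\sum_{J'\sim J}\Pr(E_{J'}).$$
Then
$$\Pr(\text{no }E_J\text{ occurs})\le\exp\left(-\min\left\{\frac{\mu^2}{8\Delta},\frac\mu{6\delta},\frac\mu2\right\}\right).\tag{2}$$

**Lemma 2.** *Let $m\ge m_0$, $2\le r\le m^{1/4}$ and $n\ge2^{m/r}/m$. Let the coordinates of $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ be independent exponential random variables with mean 1, and fix a balanced set $N$.*

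*(a) The probability that no conjunction of $r$ rays rejects exactly $N$ is at most $e^{-\min\{m,\xi\}}$, where*
$$\xi=\binom nr300^{-r}\left(\frac mr\right)^{r-1}\sqrt m\;2^{-m}.$$

*(b) If all thresholds must equal $(\ln2)/r$, the same holds with $\xi=\frac14\binom nr2^{-m}$.*

*Proof.* Let $P=[m]\setminus N$, $p=|P|$, $q=|N|$, $\lambda=\ln2$ and $\rho=2^{m/r}$. All asymptotic estimates are for $m\to\infty$, uniformly in $r$, $n$ and $N$.

In case (a) put $\Lambda=\lfloor m/(100r)\rfloor$ and $\sigma=\ln(m/p)$. In case (b) put $\Lambda=0$ and $\sigma=\lambda$. In both cases $\sigma=\lambda+O(m^{-1/3})$. We take the thresholds from the grid
$$G=\{\lambda/r+a/m:\ a\in\mathbb Z,\ |a|\le2\Lambda\},$$
which consists of at most $m$ positive numbers.

Let $\tau_j$ be the largest $t\in G$ such that $h_j^t$ accepts all of $P$, if there is such a $t$. It is independent of the examples in $N$. We have $\Pr(\tau_j=t)=e^{-pt}$ at the largest grid point, and $\Pr(\tau_j=t)=(1-e^{-p/m})e^{-pt}$ at the others. Thus
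$$\tfrac13e^{-pt}\le\Pr(\tau_j=t)\le e^{-pt}\qquad(t\in G).\tag{3}$$
Let $Q_j\subseteq N$ be the set rejected by $h_j^{\tau_j}$. For a set $K$ of attributes put $W_K=|N\setminus\bigcup_{j\in K}Q_j|$.

For $J\subseteq[n]$ with $|J|=r$, let $E_J$ be the event that the following three conditions hold.

1. All $\tau_j$ with $j\in J$ exist, and $|\sum_{j\in J}\tau_j-\sigma|\le m^{-1/2}$.
2. $\bigcup_{j\in J}Q_j=N$.
3. For every $K\subset J$ with $1\le k=|K|\le r-1$,
$$\binom{p+W_K}{p}\ge\rho^{\,r-k}e^{m/(40r)}.$$

Any $E_J$ yields the required conjunction. Condition 3 prevents a part of $J$ from covering too much, and it will control the correlations.

*Step 1: the probability $\pi$ of conditions 1 and 2.* Given thresholds with sum $v$, condition 2 has probability $(1-e^{-v})^q$. In case (b) this gives $\pi=2^{-p}2^{-q}=2^{-m}$.

In case (a), consider $\varphi(v)=-pv+q\ln(1-e^{-v})$. It has its maximum at $\sigma$, and $\varphi''(v)=-(1+o(1))m$ for $|v-\sigma|\le m^{-1/2}$. On this interval, therefore,
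$$\varphi(v)\ge\varphi(\sigma)-1\ge\varphi(\lambda)-1=-m\lambda-1 .$$
By (3), every threshold vector allowed by condition 1 contributes at least $3^{-r}e^{-1}2^{-m}$ to $\pi$.

To count these vectors, write their entries as $\lambda/r+a_i/m$. Choose the first $r-1$ partial sums of the $a_i$ freely among the integers in $[-\Lambda,\Lambda]$. Choose the total sum among the integers within $\sqrt m$ of $m(\sigma-\lambda)$. There are at least $\sqrt m$ of these. They lie in $[-\Lambda,\Lambda]$, because $m(\sigma-\lambda)=O(m^{2/3})$ and $m/r\ge m^{3/4}$. Every choice satisfies $|a_i|\le2\Lambda$, and $2\Lambda+1\ge m/(100r)$. Hence
$$\pi\ge3^{-r}e^{-1}\left(\frac m{100r}\right)^{r-1}\sqrt m\;2^{-m}.$$
In both cases we conclude that
$$\binom nr\frac\pi4\ge\xi\qquad\text{and}\qquad\pi\ge3^{-r-1}2^{-m}.\tag{4}$$

*Step 2: $\Pr(E_J)\ge\pi/2$.* Condition on a threshold vector allowed by condition 1, with sum $v=\lambda+O(m^{-1/3})$, and on condition 2. The examples in $N$ remain independent. For a set $K$ as in condition 3, let $u=\sum_{j\in K}\tau_j$. Each example in $N$ is left uncovered by $K$ with probability $(e^{-u}-e^{-v})/(1-e^{-v})$.

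By Hoeffding's inequality, all the $W_K$ are within $m^{2/3}$ of their means with probability at least $1-2^{r+1}e^{-2m^{1/3}}\ge\frac12$. In that case
$$p=\frac m2+O(m^{2/3}),\qquad p+W_K=me^{-u}+O(m^{2/3})\tag{5}$$
for every $K$. We show that (5) implies condition 3.

Let $\beta=\min\{k,r-k\}/r\ge1/r$. Every threshold is within $0.02/r$ of $\lambda/r$, and $v-\lambda=o(1/r)$. Summing over the smaller of $K$ and $J\setminus K$ gives
$$|u-k\lambda/r|\le0.03\beta .$$
Thus $\min\{u,\lambda-u\}\ge\beta/2$, and $x=e^u/2$ satisfies $\min\{x-\frac12,1-x\}\ge\beta/4$.

Put $g(x)=x\ln x-(1-x)\ln(1-x)$. By (5) and Stirling's formula,
$$\begin{aligned}\ln\binom{p+W_K}p&=\frac m{2x}\bigl(-x\ln x-(1-x)\ln(1-x)\bigr)+O(m^{2/3}\ln m)\\&=m\left(\lambda-u+\frac{g(x)}{2x}\right)+O(m^{2/3}\ln m).\end{aligned}$$
The function $g$ is concave on $[\frac12,1]$, vanishes at both ends, and has $g(\frac34)>\frac18$. So $g(x)\ge\frac12\min\{x-\frac12,1-x\}\ge\beta/8$, and
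$$\lambda-u+\frac{g(x)}{2x}\ge\frac{(r-k)\lambda}r-0.03\beta+\frac\beta{16}\ge\frac{(r-k)\lambda}r+\frac1{32r}.$$
Since $m^{2/3}\ln m=o(m/r)$, condition 3 follows.

*Step 3: correlations.* Join distinct sets $J,J'$ if they intersect. The attributes are independent, so (2) applies. Step 2 and (4) give
$$\frac\mu2\ge\xi,\qquad\mu\ge\left(\frac nr\right)^r\frac\pi2\ge\left(\frac n\rho\right)^rm^{-r}.$$
At most a fraction $r^2/n$ of all $r$-sets meet a given one. Hence $\mu/(6\delta)\ge n/(6r^2)\ge m$.

Let $J\cap J'=K$ with $1\le k=|K|\le r-1$, and fix values of the attributes in $J$ for which $E_J$ holds. For $E_{J'}$ to hold, the thresholds of the $r-k$ new attributes must exist, and their rays must cover the $W_K$ examples missed by $K$. Write $|t|$ for the sum of the entries of $t$. By (3), this has probability at most
$$\sum_{t\in G^{r-k}}e^{-p|t|}\bigl(1-e^{-|t|}\bigr)^{W_K}\le m^r\binom{p+W_K}p^{-1}\le m^r\rho^{-(r-k)}e^{-m/(40r)}.$$
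The first inequality holds because a binomial probability is at most 1, and the second is condition 3. For each $J$ there are at most $\binom rkn^{r-k}$ sets $J'$ with $|J\cap J'|=k$. Using $\rho/n\le m$, we get
$$\frac\Delta{\mu^2}\le m^{2r}e^{-m/(40r)}\sum_{k=1}^{r-1}\binom rk\left(\frac\rho n\right)^k\le2^rm^{3r}e^{-m/(40r)}\le\frac1{8m}.$$
The lemma now follows from (2). □

Sets which are not balanced can be handled with few additional attributes.

**Lemma 3.** *Let $m\ge m_0$ and $r\le m^{1/4}$. There is a family of at most $2^{m/r}/m$ sets such that every unbalanced $N\subseteq[m]$ is a union of at most $r$ of them.*

*Proof.* Put $\theta=\frac12-m^{-1/3}$ if $|N|<m/2$, and $\theta=\frac12+m^{-1/3}$ otherwise. Give the elements of $N$ weight $\log\frac1\theta$ and the other elements weight $\log\frac1{1-\theta}$. All weights lie in $(0,2]$. Their sum is at most $m$ times the binary entropy of $\theta$, hence at most $T=m-2m^{1/3}$.

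Scan $[m]$ and close an interval as soon as its weight reaches $T/r$. This divides $[m]$ into at most $r$ intervals, each of weight at most $T/r+2$. The set $N$ is the union of its intersections with these intervals.

Now fix $\theta$ and an interval. A subset which gives the interval weight $w$ has probability $2^{-w}$ when elements are selected independently with probability $\theta$. So at most $2^{T/r+2}$ subsets can occur. Over all choices of $N$, the number of sets used is at most
$$2m^22^{T/r+2}\le8m^22^{-2m^{1/12}}2^{m/r}\le2^{m/r}/m .\qquad\square$$

### 2.3 Generating All Labelings

A union bound over all balanced sets requires $\xi$ to be of order $m$ in Lemma 2. For fixed $r$ this would lose $\log\log n$ in the VC dimension. We avoid the loss by using random orders on only a part of the sample. This part is small enough that one ray can take care of its exceptional subsets.

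**Theorem 2.** *There is an absolute constant $C$ such that for all $m,r\ge1$,*
$$\nu(m,r)\le Cr^6\,2^{m/r}\,m^{-1+1/(2r)}.$$

By Lemma 1, this is the correct order of magnitude for every fixed $r$.

*Proof.* For $r=1$ we have $\nu(m,1)=\binom m{\lfloor m/2\rfloor}$ by [4]. Let $r\ge2$ and put
$$\alpha=1-\frac1{2r},\qquad\psi(m)=\nu(m,r)\,m^\alpha2^{-m/r},\qquad a=r\lceil\log(4r)\rceil,\qquad z=\left\lfloor\frac m{2r}\right\rfloor.$$
If $z<\max\{m_0,r^4\}$, then $m=O(r^5)$, and (1) gives $\psi(m)\le2rm=O(r^6)$. Assume therefore that $z\ge\max\{m_0,r^4\}$. Then $z\ge a$ and $z\ge m/(4r)$.

Fix $Z\subset[m]$ of size $z$, and apply Lemma 2(a) to the ground set $Z$ with
$$n_0=\lceil600r^22^{z/r}z^{-\alpha}\rceil\ge2^{z/r}/z$$
attributes. From $\binom{n_0}r\ge(n_0/r)^r$ we get $\xi\ge r2^r\ge a$. Each balanced subset of $Z$ thus fails to be generated with probability at most $2^{-a}$. Choose an outcome with at most $2^{z-a}$ failures, and add one order for each set of Lemma 3. We obtain a list $\mathcal O$ of at most $2n_0$ orders on $Z$ which generates all subsets of $Z$ outside a family $\mathcal E$ with $|\mathcal E|\le2^{z-a}$.

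We now construct two lists of orders on $[m]$.

*Sets $N$ with $N\cap Z\notin\mathcal E$.* Divide $[m]\setminus Z$ into blocks $X_1,\dots,X_r$ of size at most $\lceil(m-z)/r\rceil$. For every subset $A$ of a block and every order in $\mathcal O$, form an order which begins with $A$ and continues with $Z$ in the given order.

Write $N\cap Z=B_1\cup\dots\cup B_r$ with initial segments $B_i$ from $\mathcal O$. Then the sets $(N\cap X_i)\cup B_i$ are initial segments of the new orders, and their union is $N$. The number of new orders is at most
$$4rn_02^{(m-z)/r}=O\bigl(r^42^{m/r}m^{-\alpha}\bigr).$$

*Sets $N$ with $N\cap Z\in\mathcal E$.* Put $Y_1=Z$, and choose disjoint sets $Y_2,\dots,Y_r$ of size $z-a$ outside $Z$. The remaining set $M$ has size
$$m'=m-rz+(r-1)a,\qquad m/2\le m'<m .$$
Take $\nu(m',r)$ orders which generate all subsets of $M$. Let $A$ range over $\mathcal E$ and over the subsets of each of $Y_2,\dots,Y_r$. For each such $A$ and each of the orders on $M$, form an order which begins with $A$ and continues with $M$ in the given order.

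Write $N\cap M=B_1\cup\dots\cup B_r$ with initial segments $B_i$. Then $N$ is the union of the initial segments $(N\cap Y_i)\cup B_i$. This list has at most $r2^{z-a}\nu(m',r)$ orders.

Together the two lists generate all subsets of $[m]$. Since $z-a+m'/r=m/r-a/r$, we obtain
$$\psi(m)\le O(r^4)+r2^{-a/r}(m/m')^\alpha\,\psi(m')\le O(r^4)+\tfrac12\psi(m').$$
Induction on $m$ gives $\psi(m)=O(r^6)$. □

*Proof of the lower bound in Theorem 1.* Let
$$m=\left\lfloor rL+\left(r-\tfrac12\right)\log L-r\log(Cr^6)\right\rfloor.$$
If $m\le L$, then $V(n,r)\ge r\lfloor L\rfloor\ge m$. Otherwise Theorem 2 gives $\nu(m,r)\le2^L(L/m)^{1-1/(2r)}\le n$. Hence
$$V(n,r)\ge rL+\left(r-\tfrac12\right)\log L-O(r+r\log r).\tag{6}$$
This settles $r=1$. For bounded $L$ the claim follows from $V(n,r)\ge r\lfloor L\rfloor$. It remains to show, for $r\ge2$ and $L$ larger than an absolute constant, that
$$V(n,r)\ge rL+(r-2)\log L-15r,\tag{7}$$
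since (6) and (7) together give the stated error term.

Let $h=\lceil\log L\rceil$, and for $2\le s\le2h$ put
$$m_s=\lfloor sL+(s-2)\log L-12s\rfloor .$$
For large $L$ we have $L/2\le m_s/s\le2L$, $m_0\le m_s\le L^2$ and $s\le m_s^{1/4}$. Moreover $2^{m_s/s}/m_s\le2^{L-12}$. So Lemma 2(a) applies with $m_s$ examples, $s$ rays and $n_0=\lceil s2^{L-2}\rceil$ attributes, and
$$\xi\ge2^{s(L-2)}300^{-s}(L/2)^{s-1}\sqrt{m_s}\,2^{-m_s}\ge\left(\frac{2^{12}}{2400}\right)^sL\sqrt{m_s}\ge m_s .$$
Since $2^{m_s}e^{-m_s}<1$, some outcome generates all balanced sets. Adding the sets of Lemma 3 gives $\nu(m_s,s)\le2n_0\le s2^L$.

Now write $r$ as a sum of at most $1+r/h$ parts $s\in[2,2h]$. One part suffices if $r\le2h$, and otherwise we take $\lfloor r/h\rfloor$ parts between $h$ and $2h$. Summing over the parts, (1) gives $\nu(\sum m_s,r)\le r2^L=n$. Finally,
$$\sum m_s\ge rL+r\log L-13r-2(1+r/h)\log L\ge rL+(r-2)\log L-15r .$$
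This proves (7). □

The experiments in [1] allow rays in both directions. Each attribute then supplies two orders, so the VC dimension lies between $V(n,r)$ and $V(2n,r)$. Theorem 1 therefore holds unchanged for conjunctions of decision stumps.

## 3 Applications

### 3.1 Boolean Attributes

Let $b(m,r)$ be the least size of a family such that every subset of $[m]$ is a union of at most $r$ members, not necessarily disjoint. Equivalently, it is the least number of Boolean variables for which monotone conjunctions of at most $r$ variables shatter $m$ examples.

The conjecture of [6] says that the nonempty subsets of $r$ almost equal blocks form a smallest family. By convexity it implies $b(m,r)\ge r2^{m/r}-r$.

**Theorem 3.** *For $m\ge m_0$ and $2\le r\le m^{1/4}$,*
$$(r!\,2^m)^{1/r}-r\ \le\ b(m,r)\ \le\ (4m\,r!\,2^m)^{1/r}+\frac{2^{m/r}}m+r+1 .$$
*For every $\varepsilon>0$, the conjecture therefore fails whenever $m$ is sufficiently large and $(1+\varepsilon)\ln m\le r\le m^{1/4}$. If in this range $r/\ln m\to\infty$, then*
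$$b(m,r)=\left(\frac1e+o(1)\right)r2^{m/r}.$$

*Proof.* With $b=b(m,r)$, the lower bound follows from
$$2^m\le\sum_{i\le r}\binom bi\le\binom{b+r}r\le\frac{(b+r)^r}{r!}.$$
For the upper bound let $n=\lceil(4m\,r!\,2^m)^{1/r}\rceil+r$, so that $\binom nr\ge4m2^m$. Consider the $n$ random sets rejected by the rays with threshold $(\ln2)/r$. By Lemma 2(b), a given balanced set fails to be a union of $r$ of them with probability at most $e^{-m}$. Some outcome thus works for all balanced sets, and we add the family of Lemma 3.

If $r\ge(1+\varepsilon)\ln m$, then $(r!)^{1/r}=(1+o(1))r/e$ and $(4m)^{1/r}\le e^{1/(1+\varepsilon)}+o(1)$. Hence
$$b(m,r)\le\bigl(e^{-\varepsilon/(1+\varepsilon)}+o(1)\bigr)r2^{m/r}.$$
If $r/\ln m\to\infty$, then $(4m)^{1/r}\to1$, and the two bounds agree asymptotically. □

### 3.2 Artificial Data

It is remarked in [1] that consistent hypotheses exist with probability approaching one when the dimension is high and the sample is small. We can now locate this transition.

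**Corollary 1.** *Fix $r\ge2$ and let $m,n\to\infty$. Let all coordinates of the $m$ examples be independent with a common continuous distribution, and label a fixed set of $\lfloor m/2\rfloor$ examples negative and the others positive. Put*
$$\Phi=n^rm^{r-1/2}2^{-m}.$$
*The probability that some conjunction of at most $r$ rays is consistent with the sample tends to 0 if $\Phi\to0$, and to 1 if $\Phi\to\infty$.*

*Proof.* The attributes induce independent uniform orders, so we may assume that they are exponential. By symmetry, all sets of size $\lfloor m/2\rfloor$ are equally likely to be generated. Lemma 1 then bounds the probability by $O(\Phi)$. If $\Phi\to\infty$, then eventually $n\ge2^{m/r}/m$, and Lemma 2(a) applies with $\xi=\Theta(\Phi)$. □

The transition takes place at $m=r\log n+(r-\frac12)\log\log n+O(1)$. Up to a bounded number of examples, pure noise thus fits a typical labeling for as long as the best possible data fit all labelings.

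### 3.3 Microarray Data

Lemma 1 does not require independent attributes, so it also bounds the outcome of a permutation test. The pancreas training set of [1] has 169 genes, 25 positive examples and 17 negative examples, and it is separated by three rays. Allowing both directions gives 338 orders. If the labels are permuted at random, the probability that some conjunction of at most three rays is consistent is at most
$$\binom{338}3\binom{19}2\Big/\binom{42}{17}<0.0043,$$
whatever the correlations between the genes. For the fixed value $r=3$, this quantifies the statement in [1] that such a separation is unlikely to be accidental.

## 4 Discussion and Conclusion

A single threshold loses half of its value because most labelings are nearly balanced, which confines the threshold to about $\sqrt m$ useful positions. Rays acting on separate blocks are each confined in this way. Rays acting on the same examples share one such constraint. As a result, capacity is superadditive by an unbounded amount:
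$$V(n,2)=2V(n,1)+\tfrac12\log\log n+O(1).$$
At the scale of the VC dimension, the charge which a compression bound makes for data-dependent thresholds is thus justified for all but half of one threshold.

Two points remain open. The error term in Theorem 1 is $O(r)$ when $r$ is bounded and when $r\ge\log L$, but between these ranges our lower bound loses up to a further factor $\log r$ in that term. Also, the counterexamples in Theorem 3 need $r$ to grow with $m$ and use overlapping sets. They do not decide the case $r=2$ of Erdős or the conjecture for disjoint unions.
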